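# Two Instruments Debias Each Other: Sharp Rate Conditions for Comparing Complier Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Sun test whether two instruments have compliers with equal average characteristics. For each instrument, they require that the error $a_j$ of the balancing weight times the error $b_j$ of the first stage regression be $o(n^{-1/2})$. Such product conditions are known to be unimprovable for average treatment effects. We show that this one can be improved, and determine by how much. If compliance scores fall below $t$ with probability $O(t^\beta)$, the minimax rate for estimation and testing is
$$
n^{-1/2}+\sum_{j=1}^2 b_j\min\{a_j,\,(a_{3-j}+b_1+b_2)^{\beta/(\beta+2)}\}.
$$
For conditionally independent instruments, we also give a test whose finite sample level needs no assumption on either estimated weight. It adds the term $\max(b_1,b_2)^{(2\beta+2)/(\beta+2)}$ to the rate, and no confidence interval with the same guarantee can avoid this term.

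*Keywords:* Instrumental Variable; Kappa Weight; Minimax Lower Bound.

## 1 Introduction and related work

When two instruments for one treatment give different estimates, a natural question is whether they move different people. The leading example compares twin births with same-sex siblings as instruments for having a third child (Angrist and Evans, 1998; Angrist and Fernández-Val, 2013). Singh and Sun (2019) turn the question into a Wald test, based on a doubly robust version of the $\kappa$ weight of Abadie (2003). Each instrument $j$ needs an estimated balancing weight, with error $a_j$, and an estimated regression, with error $b_j$. Their Assumption 2 requires all four errors to vanish, and
$$
a_1b_1+a_2b_2=o(n^{-1/2}).\tag{1}
$$

We ask how far (1) can be weakened when the four estimates are black boxes. The two instruments act on the same treatment, so their nuisance functions satisfy an identity. This has two consequences.

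First, one instrument can repair the other's weight. The resulting estimator attains the rate in the abstract without knowing any of the errors, and no procedure does better (Theorems 1 and 2). When compliance is bounded away from zero, one weight may be inconsistent if the other three errors are $o(n^{-1/4})$.

Second, one instrument can measure the error in the other's weight. We obtain confidence intervals that are valid however wrong both weights are, and that shrink at the optimal rate when the weights are good (Theorems 3 and 4). This adaptation is impossible if weights and regressions exchange roles, or if the instruments may be arbitrarily dependent.

The black box model is due to Balakrishnan et al. (2023). The closest results are those of Jin and Syrgkanis (2024, 2025), who prove that the product rate is minimax for treatment effects and for general classes of functionals; see also Liu et al. (2026) on admissibility. Applying those bounds to one instrument at a time suggests that (1) is sharp, but the perturbations they use need not respect the other instrument's error bounds. Earlier improvements on the product rate use additional smoothness or auxiliary regressions (Benkeser et al., 2017; Bonvini et al., 2024), or restrictions on treatment noise (Mackey et al., 2018). Liu et al. (2020) show how data can reveal that the bias is large. In general, data cannot confirm that nuisance errors are small (Robins and Ritov, 1997; Barber, 2020). Here they can confirm it for the weights, given bounds for the regressions.

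Several tools are borrowed. Our identity applies the decomposition of Robinson (1988) twice, and our compliance condition is a margin condition as in Mammen and Tsybakov (1999). Robins and van der Vaart (2006) build confidence sets by estimating a squared error, and Armstrong and Kolesár (2018) widen intervals by a bias bound. The lower bounds combine the random signs of Robins and Ritov (1997) with the argument of Low (1997).

Section 2 sets up the model and Section 3 explains the two uses of the identity. Section 4 gives the minimax rate. Section 5 develops the test and its limits, and Section 6 concludes. Appendix A proves the lower bounds.

## 2 Framework

We observe $n\ge2$ independent copies of $(D,Z_1,Z_2,X)$, with binary treatment $D$, binary instruments $Z_1,Z_2$, and covariate $X$ in $\mathcal X$. For $j=1,2$, let $k=3-j$ index the other instrument, and define
$$
\pi_j(x)=\mathrm{pr}(Z_j=1\mid X=x),\quad \gamma_j(z,x)=E(D\mid Z_j=z,X=x),\quad c_j(x)=\gamma_j(1,x)-\gamma_j(0,x).
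$$
We usually suppress the covariate. Under the standard instrumental variable assumptions, the compliance score $c_j$ is the conditional probability of being a complier. For a known characteristic $f:\mathcal X\to[0,1]$, the complier averages and their difference are
$$
\theta_j=E(c_jf)/E(c_j),\qquad \Delta=\theta_1-\theta_2 .
$$
The null hypothesis is $\Delta=0$. Fix $\rho\in(0,1/4]$, $M\ge20$ and $\beta\in(0,\infty]$.

**Assumption 1** (Two instruments).

1. Independence: $Z_1$ and $Z_2$ are independent given $X$.
2. Overlap: $\rho\le\pi_j\le1-\rho$.
3. Compliance: $\mathrm{pr}(c_j<t)\le(Mt)^\beta$ for all $t>0$. For $\beta=\infty$, this means $c_j\ge1/M$.

Compliance implies $E(c_j)\ge\omega$, where $\omega=2^{-1-1/\beta}/M$.

Independence is automatic when the instruments are valid both jointly and separately. To see this, suppose that $(Z_1,Z_2)$ is independent of the potential treatments $D^{(z_1,z_2)}$ given $X$, and let $\mu(z_1,z_2)=E\{D^{(z_1,z_2)}\mid X\}$. Then
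$$
E\{D^{(z,Z_2)}\mid Z_1,X\}=\mu(z,0)+\{\mu(z,1)-\mu(z,0)\}E(Z_2\mid Z_1,X).
$$
If $Z_1$ is valid on its own, the left side does not depend on $Z_1$. If $Z_2$ is relevant, then $\mu(z,1)\ne\mu(z,0)$ for some $z$. Hence $E(Z_2\mid Z_1,X)$ does not depend on $Z_1$.

The analyst holds *pilots* $\hat\pi_j$ with values in $[\rho,1-\rho]$ and $\hat\gamma_j$ with values in $[0,1]$. They are trained on separate data and treated as fixed. Write $\hat c_j=\hat\gamma_j(1)-\hat\gamma_j(0)$ and $g_j=\max_z|\hat\gamma_j(z)-\gamma_j(z)|$, and let $\|\cdot\|$ be the $L_2$ norm under the true law.

**Definition 1** (Black box model). For $a,b\in(0,1]^2$, the class $\mathcal P(a,b)$ consists of the laws that satisfy Assumption 1 and
$$
\|\hat\pi_j-\pi_j\|\le a_j,\qquad \|g_j\|\le b_j\qquad(j=1,2).
$$

The class $\mathcal P(\mathbf 1,b)$ thus says nothing about the accuracy of $\hat\pi_1$ and $\hat\pi_2$.

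Singh and Sun estimate the balancing weight $\alpha_j(z)=(z-\pi_j)/\{\pi_j(1-\pi_j)\}$ directly. Under overlap the two formulations agree up to constants: truncating $\hat\alpha_j(1)$ to $[1/(1-\rho),1/\rho]$ and inverting it gives a pilot $\hat\pi_j$, and $\alpha_j$ is a Lipschitz function of $\pi_j$. Their vector regression is $(f\gamma_j,\gamma_j)$.

Our rates use the following quantities, with $\lambda=1$ when $\beta=\infty$:
$$
\lambda=\frac{\beta}{\beta+2},\quad \bar b=\max(b_1,b_2),\quad \eta_j=\max(a_k,\bar b),\quad e_j=\min(a_j,\eta_j^\lambda),
$$
$$
B=b_1e_1+b_2e_2,\qquad R=n^{-1/2}+B.
$$
Sample means are written $E_n$. The constant $C$ may change between lines, and depends only on $\rho$, $M$, $\beta$ and the confidence level.

## 3 Key insight

### 3.1 One instrument at a time: the product of errors

For a working propensity score $p:\mathcal X\to[\rho,1-\rho]$, define
$$
\psi_j(p)=\hat c_j+\frac{Z_j-p}{p(1-p)}\{D-\hat\gamma_j(Z_j)\}.
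$$
The doubly robust moment of Singh and Sun is $\psi_j(p)(f-\theta)$. Direct calculation gives
$$
E\{\psi_j(p)\mid X\}-c_j=(\pi_j-p)\left\{\frac{\gamma_j(1)-\hat\gamma_j(1)}{p}+\frac{\gamma_j(0)-\hat\gamma_j(0)}{1-p}\right\}.\tag{2}
$$
Let $K=2/\rho$. Then $|\psi_j(p)|\le K$, and by the Cauchy–Schwarz inequality, every $h:\mathcal X\to[-1,1]$ satisfies
$$
|E\{\psi_j(p)h\}-E(c_jh)|\le Kb_j\|p-\pi_j\|.\tag{3}
$$
Taking $p=\hat\pi_j$ leads to (1).

### 3.2 One instrument supplies the other's weight

Extend $\gamma_j$ and $\hat\gamma_j$ linearly in their first argument, so that $\gamma_j(p)=\gamma_j(0)+pc_j$. Then $|\hat\gamma_j(p)-\gamma_j(p)|\le g_j$ for every $p$ in $[0,1]$. By iterated expectations,
$$
\gamma_1(\pi_1)=E(D\mid X)=\gamma_2(\pi_2).\tag{4}
$$
We can solve (4) for either propensity score. At each $x$, let $\check\pi_j$ be the smallest minimizer of $|\hat\gamma_j(p)-\hat\gamma_k(\hat\pi_k)|$ over $p$ in $[\rho,1-\rho]$. This function does not use $\hat\pi_j$.

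**Proposition 1** (Implied propensity score). On $\mathcal P(a,b)$, we have $\|\check\pi_j-\pi_j\|\le C\eta_j^\lambda$.

*Proof.* Let $m=E(D\mid X)$, $\hat m=\hat\gamma_k(\hat\pi_k)$ and $r=g_1+g_2+|\hat\pi_k-\pi_k|$. Then $\|r\|\le3\eta_j$. By (4), $|\hat m-m|\le r-g_j$, so $|\hat\gamma_j(\pi_j)-\hat m|\le r$. The minimizer $\check\pi_j$ does at least as well as $\pi_j$. Hence
$$
c_j|\check\pi_j-\pi_j|=|\gamma_j(\check\pi_j)-m|\le g_j+r+|\hat m-m|\le2r.
$$
For any $t>0$, it follows that $\|\check\pi_j-\pi_j\|^2\le\mathrm{pr}(c_j<t)+36\eta_j^2/t^2$. Take $t=\eta_j^{1-\lambda}/M$. The first term is zero if $\beta=\infty$. Otherwise it is at most $\eta_j^{2\lambda}$, because $\beta(1-\lambda)=2\lambda$. The second term is $36M^2\eta_j^{2\lambda}$. ∎

### 3.3 One instrument measures the error in the other's weight

The mean of $(Z_j-p)^2$ mixes the error $\|p-\pi_j\|^2$ with the unknown conditional variance of $Z_j$. The classical remedy is to multiply two independent measurements of the error. By (4), the other instrument provides a second measurement: $\{\gamma_k(Z_k)-\gamma_j(p)\}/c_j$ has conditional mean $\pi_j-p$.

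For $t$ in $(0,1]$, define
$$
S_j(p,t)=2(Z_j-p)\frac{\hat\gamma_k(Z_k)-\hat\gamma_j(p)}{\hat c_j}1(\hat c_j\ge t)+1(\hat c_j<t)+\frac{4\bar b^2}{t^2},
\qquad
H_j(t)=\mathrm{pr}(\hat c_j<t)+\frac{\bar b^2}{t^2}.
$$
The first term of $S_j$ is read as zero when $\hat c_j<t$.

**Proposition 2** (Observable error bound). Suppose independence holds, $\|g_1\|\le b_1$ and $\|g_2\|\le b_2$. For every fixed $p$ and $t$,
$$
\|p-\pi_j\|^2\le E\{S_j(p,t)\}\le3\|p-\pi_j\|^2+8H_j(t),\qquad \mathrm{var}\{S_j(p,t)\}\le4/t^2.
$$

*Proof.* By independence, the conditional mean of $(Z_j-p)\{\hat\gamma_k(Z_k)-\hat\gamma_j(p)\}$ is
$$
(\pi_j-p)\{\hat\gamma_k(\pi_k)-\hat\gamma_j(p)\}=\hat c_j(\pi_j-p)^2+(\pi_j-p)\{\hat\gamma_k(\pi_k)-\hat\gamma_j(\pi_j)\}.
$$
By (4), the last factor is at most $g_1+g_2$ in absolute value. Let $U^2=E\{(\pi_j-p)^21(\hat c_j\ge t)\}$. The mean of the first term of $S_j$ therefore differs from $2U^2$ by at most
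$$
4\bar bU/t\le U^2+4\bar b^2/t^2.
$$
Both bounds on the mean now follow from $U^2\le\|p-\pi_j\|^2\le U^2+\mathrm{pr}(\hat c_j<t)$. The variance bound holds because $|S_j-4\bar b^2/t^2|\le2/t$. ∎

## 4 The sharp rate condition

The data can choose between the original and the implied propensity score.

**Algorithm 1** (Estimation with repaired weights). For $j=1,2$:

1. Let $\tilde\pi_j$ minimize $E_n\{(Z_j-p)^2\}$ over the two candidates $p\in\{\hat\pi_j,\check\pi_j\}$.
2. Set $\tilde\theta_j=E_n\{\psi_j(\tilde\pi_j)f\}/E_n\{\psi_j(\tilde\pi_j)\}$, truncated to $[0,1]$. Set $\tilde\theta_j=0$ if the denominator is not positive.

The algorithm does not use $a$, $b$, $M$ or $\beta$. Let $\psi_j^0$ denote $\psi_j$ evaluated at the true nuisance functions.

**Theorem 1** (Upper bound). For all pilots and every law in $\mathcal P(a,b)$,
$$
E|\tilde\theta_j-\theta_j|\le C(n^{-1/2}+b_je_j).
$$
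If $b_j\to0$, $e_j\to0$ and $b_je_j=o(n^{-1/2})$, then
$$
\tilde\theta_j-\theta_j=\frac{E_n\{\psi_j^0(f-\theta_j)\}}{E(c_j)}+o_p(n^{-1/2}),\qquad E_n[\{\psi_j(\tilde\pi_j)-\psi_j^0\}^2]=o_p(1).
$$
Neither conclusion requires independence of the instruments.

*Proof.* We begin with the selection step. Let the two candidates have errors $y_1\le y_2$, so that $y_1\le Ce_j$ by Proposition 1. Suppose $y_2>2y_1$. The difference of their squared losses has mean $y_2^2-y_1^2\ge3y_2^2/4$ and variance at most $4(y_1+y_2)^2\le9y_2^2$. By Chebyshev's inequality, the worse candidate is selected with probability at most $16/(ny_2^2)$. Whether or not $y_2>2y_1$, we obtain
$$
E\|\tilde\pi_j-\pi_j\|^2\le4y_1^2+16/n\le C(e_j^2+1/n).\tag{5}
$$

By (3), for every fixed $h$ with $|h|\le1$,
$$
|E_n\{\psi_j(\tilde\pi_j)h\}-E(c_jh)|\le\sum_{p\in\{\hat\pi_j,\check\pi_j\}}|(E_n-E)\{\psi_j(p)h\}|+Kb_j\|\tilde\pi_j-\pi_j\|.
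$$
The right side has mean at most $C(n^{-1/2}+b_je_j)$. Taking $h=1$, Markov's inequality gives
$$
\mathrm{pr}[E_n\{\psi_j(\tilde\pi_j)\}<\omega/2]\le C(n^{-1/2}+b_je_j).\tag{6}
$$
Outside this event, $|\tilde\theta_j-\theta_j|\le(2/\omega)|E_n\{\psi_j(\tilde\pi_j)(f-\theta_j)\}|$. Taking $h=f-\theta_j$, for which $E(c_jh)=0$, proves the first claim.

For the second claim, let $d_n=2y_1+n^{-1/4}$, which tends to zero. A candidate with error above $d_n$ is selected with probability at most $16n^{-1/2}$. Any other candidate $p$ satisfies $\|\psi_j(p)-\psi_j^0\|\le C(d_n+b_j)\to0$. For such a candidate,
$$
(E_n-E)[\{\psi_j(p)-\psi_j^0\}h]=o_p(n^{-1/2}),\qquad E_n[\{\psi_j(p)-\psi_j^0\}^2]=o_p(1).
$$
By (3) and (5), the bias of the selected candidate is $O_p(b_je_j+b_jn^{-1/2})=o_p(n^{-1/2})$. The expansion of the untruncated ratio follows.

Truncation changes that ratio by $o_p(n^{-1/2})$. Indeed, along a subsequence on which $\theta_j$ has an interior limit, truncation occurs with vanishing probability. If $\theta_j$ tends to $0$ or $1$, then $E(c_j|f-\theta_j|)\to0$, and the compliance condition gives $\|f-\theta_j\|\to0$. The leading term is then itself $o_p(n^{-1/2})$. ∎

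These are the influence functions of Singh and Sun, and the last statement of Theorem 1 makes their variance estimator consistent. Provided the limiting variance is positive, their Wald test therefore keeps its limiting distribution after the weights are repaired. The conditions are $b_j,e_j\to0$ and $B=o(n^{-1/2})$.

The repair matters. Take a fixed law with interior nuisance values and $\beta=\infty$, in which $f(X)=X$ is a fair coin independent of everything else. Let the second instrument's pilots be exact, and set $\hat\pi_1=\pi_1+n^{-1/12}$ and $\hat\gamma_1=\gamma_1+n^{-1/3}X$. By (2), the unrepaired moment has bias of order $n^{-5/12}$, so its test rejects a true null with probability tending to one. In contrast, $B=O(n^{-2/3})$ when $a_2=b_1=b_2=n^{-1/3}$.

No procedure improves on Theorem 1, even by exploiting independence. In all lower bounds, $\mathcal X=\{0,1\}\times[0,1]$, $f(x)=x_1$, and $c_*>0$ is an absolute constant.

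**Theorem 2** (Lower bound). For all $n$, $a$ and $b$, there are pilots for which every test $\phi$ satisfies
$$
\sup_{P\in\mathcal P(a,b):\,\Delta=0}E_P(\phi)+\sup_{P\in\mathcal P(a,b):\,|\Delta|\ge c_*R}E_P(1-\phi)\ge\frac12 .
$$
If $B\ge n^{-1/2}$, the right side can be replaced by $1$. For the same pilots, every estimator satisfies $\sup_{P\in\mathcal P(a,b)}E_P|\hat\Delta-\Delta|\ge c_*R/8$.

*Proof.* See Appendix A. ∎

**Corollary 1** (One arbitrary weight). Let $a_1=1$ and $a_2=b_1=b_2=n^{-d}$. Then $\Delta$ is estimable at rate $n^{-1/2}$, uniformly over pilots and laws, if and only if
$$
d\ge\frac{1}{2(1+\lambda)}=\frac{\beta+2}{4\beta+4}.
$$

*Proof.* Here $B$ has order $n^{-d(1+\lambda)}$. Apply Theorems 1 and 2. ∎

The product rate would require $d\ge1/2$. The true threshold is $1/4$ for compliance bounded away from zero. It is $3/8$ for $\beta=1$, the exponent of a uniformly distributed compliance score.

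## 5 A hypothesis test with no assumption on the weights

### 5.1 Finite sample level and adaptive power

Theorem 1 improves on the product rate only if at least one weight is accurate. We now let the data assess that accuracy. The intervals below invert the moment, as in Anderson and Rubin (1949).

**Algorithm 2** (Test with measured weight error). Given $b$ and a level $\epsilon\in(0,1/4)$, set $L=(52/\epsilon)^{1/2}$. Split the sample into two halves, each of size at least $n/3$.

1. Let $\hat F_j(t)$ be the fraction of the first half with $\hat c_j<t$. Choose $\hat t_j$ to minimize $\hat F_j(t)+\bar b^2/t^2$ over $(0,1]$.
2. Let $\bar S_j(p)$ be the mean of $S_j(p,\hat t_j)$ over the second half. With $\tilde\pi_j$ from Algorithm 1, set
$$
A_j=\max\{0,\ \bar S_j(\tilde\pi_j)+Ln^{-1/2}/\hat t_j\}^{1/2}.
$$
3. Using the whole sample, form
$$
I_j=\big\{\theta\in[0,1]:|E_n\{\psi_j(\tilde\pi_j)(f-\theta)\}|\le K(Ln^{-1/2}+b_jA_j)\big\}.
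$$
4. Reject if $I_1$ and $I_2$ are disjoint.

The corresponding confidence interval for $\Delta$ is $I=\{y_1-y_2:y_j\in I_j\}$. We write $|I|$ for its length.

**Theorem 3** (Level and power). For all pilots, the following hold.

1. For every law in $\mathcal P(\mathbf 1,b)$, we have $\mathrm{pr}(\theta_1\in I_1,\theta_2\in I_2)\ge1-\epsilon$. In particular, the test has level $\epsilon$.
2. For every $a$ and every law in $\mathcal P(a,b)$,
$$
E|I|\le E|I_1|+E|I_2|\le C(R+\bar b^{1+\lambda}).
$$
The power is at least $1-\epsilon-C(R+\bar b^{1+\lambda})/|\Delta|$.

*Proof.* Fix $j$ and one of its two candidates $p$. Condition on the first half of the sample. By Proposition 2 and Chebyshev's inequality,
$$
\mathrm{pr}\{\bar S_j(p)+Ln^{-1/2}/\hat t_j<\|p-\pi_j\|^2\}\le12/L^2.
$$
Unconditionally, $|(E_n-E)\{\psi_j(p)(f-\theta_j)\}|$ exceeds $KLn^{-1/2}$ with probability at most $1/L^2$. There are four pairs $(j,p)$, so these events have total probability at most $52/L^2=\epsilon$. Outside them, $\|\tilde\pi_j-\pi_j\|\le A_j$, and (3) gives $\theta_j\in I_j$ for both instruments.

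We turn to the length. Let $t=\bar b^{1-\lambda}/(2M)$. Since $|\hat c_j-c_j|\le2g_j$,
$$
H_j(t)\le\mathrm{pr}(c_j<2t)+\mathrm{pr}(2g_j>t)+\bar b^2/t^2\le C\bar b^{2\lambda}.
$$
The Dvoretzky–Kiefer–Wolfowitz inequality states that the uniform error of an empirical distribution function based on $N$ observations exceeds $y$ with probability at most $2\exp(-2Ny^2)$ (Massart, 1990). By the choice of $\hat t_j$, it follows that
$$
E\{H_j(\hat t_j)\}\le C(\bar b^{2\lambda}+n^{-1/2}).\tag{7}
$$

Apply the upper bound in Proposition 2, and bound the sampling error of $\bar S_j(\tilde\pi_j)$ by the sum of the absolute sampling errors for the two candidates. This gives
$$
E(A_j^2)\le3E\|\tilde\pi_j-\pi_j\|^2+8E\{H_j(\hat t_j)\}+Cn^{-1/2}E(1/\hat t_j).
$$
After multiplication by $b_j^2$, the sampling terms are absorbed, because
$$
b_j^2n^{-1/2}/\hat t_j\le b_j^2H_j(\hat t_j)+1/n,\qquad b_j^2n^{-1/2}\le b_j^2\bar b^{2\lambda}+1/n.
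$$
With (5) and (7), we conclude that $E(b_jA_j)\le C\{n^{-1/2}+b_j(e_j+\bar b^\lambda)\}$.

Outside the event in (6), $|I_j|\le(4K/\omega)(Ln^{-1/2}+b_jA_j)$. On that event, $|I_j|\le1$. This proves the length bound. Finally, the test rejects whenever both intervals cover and $|I_1|+|I_2|<|\Delta|$, so Markov's inequality gives the power bound. ∎

### 5.2 What cannot be dropped

For $\beta=\infty$ and $\bar b=O(n^{-1/4})$, the additional term in Theorem 3 does not change the rate. The next result shows that the term is necessary in general, and that the remaining hypotheses are needed.

**Theorem 4** (Limits of adaptation). For each row below, there are pilots and a law $P^*$ with the following properties. The law satisfies Assumption 1 and makes all four pilots exactly correct. Yet every interval for $\Delta$ with coverage $1-\epsilon$ over the stated class has expected length at least $c_*\ell$ under $P^*$, for every $n$.

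| | Class over which coverage is required | $\ell$ |
|---|---|---|
| (i) | $\mathcal P(\mathbf 1,b)$: no assumption on the weights | $\bar b^{1+\lambda}$ |
| (ii) | $\mathcal P(a,\mathbf 1)$: no assumption on the regressions | $\max(a_1,a_2)$ |
| (iii) | $\mathcal P(\mathbf 1,b)$ with independence removed | $\bar b$ |

*Proof.* See Appendix A. ∎

Apply Theorem 2 to the test that rejects when an interval excludes zero. It shows that any interval with coverage $1-\epsilon$ has worst case expected length at least $(1/2-2\epsilon)c_*R$ on $\mathcal P(a,b)$. Together with row (i), this proves that the length in Theorem 3 is optimal for every $a$ and $b$.

Rows (i) and (ii) show an asymmetry that (1) conceals. Let $\beta=\infty$ and suppose all four errors are of order $n^{-1/4}$. An analyst who trusts only the regressions obtains intervals of length $n^{-1/2}$. An analyst who trusts only the weights cannot do better than $n^{-1/4}$.

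### 5.3 Implications for the twins and same-sex comparison

The comparison is motivated by a gap between two local average treatment effects. The source of that gap determines whether outcome regressions can help.

Let $Y\in[0,1]$ be an outcome and $\nu_j(z)=E(Y\mid Z_j=z,X)$. The conditional complier effect is $\tau_j=\{\nu_j(1)-\nu_j(0)\}/c_j$. Suppose the analyst also holds pilots with $\|\max_z|\hat\nu_j(z)-\nu_j(z)|\|\le b_j$.

Angrist and Fernández-Val (2013) consider the hypothesis $\tau_1=\tau_2$, under which covariates explain the whole gap; Wang et al. (2026) give a test of it. Theorem 2 continues to hold under this hypothesis, since we may take $Y=D$. When the effects differ, estimated weights are not needed at all.

**Corollary 2** (Different effects identify both weights). Suppose that Assumption 1 and the regression error bounds hold, and that $J=c_1c_2|\tau_1-\tau_2|$ satisfies the compliance condition in place of $c_j$. Then an estimator that uses only the regression pilots has error $E|\tilde\theta_j-\theta_j|\le C(n^{-1/2}+b_j\bar b^\lambda)$.

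*Proof.* Let $\Gamma_j=(\gamma_j,\nu_j)$, extended linearly. As in (4), $\Gamma_1(\pi_1)=\Gamma_2(\pi_2)$. At each $x$, let $(p_1,p_2)$ be the minimizer of $|\hat\Gamma_1(p_1)-\hat\Gamma_2(p_2)|_\infty$ over $[\rho,1-\rho]^2$ with least Euclidean norm. Let $G$ be the sum of the four pointwise regression errors, so that $\|G\|\le4\bar b$. The criterion is at most $G$ at $(\pi_1,\pi_2)$. Hence
$$
|(p_1-\pi_1)(c_1,c_1\tau_1)-(p_2-\pi_2)(c_2,c_2\tau_2)|_\infty\le2G.
$$
This linear system has entries bounded by one and absolute determinant $J$. Cramer's rule gives $J|p_j-\pi_j|\le4G$. The last step of the proof of Proposition 1 then gives $\|p_j-\pi_j\|\le C\bar b^\lambda$. Apply Theorem 1 with $\hat\pi_j=p_j$. ∎

Two qualifications apply. First, our lower bounds are worst case over pilots and designs, and special designs can be easier. The twins instrument has no never-takers, so $\gamma_1(1)=1$. Equation (4) then also recovers $\gamma_1(0)$, with error at most $C(a_1+a_2+b_2)$. Second, our constants grow as overlap or compliance weakens. The results concern rates, and we do not claim a finite sample gain in the Census data.

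## 6 Conclusion

For comparing the compliers of two instruments, the sum of the two product rates is not the fundamental limit. The sharp rate replaces each weight error $a_j$ by the smaller of $a_j$ and the error of the weight implied by the other instrument. With conditionally independent instruments, accuracy of the weights can be removed from the conditions for validity, at the exact price $\bar b^{1+\lambda}$. Accuracy of the regressions cannot be removed in the same way.

## Appendix A Lower bounds

### A.1 Hidden signs

Let $X$ be uniform on $\{0,1\}\times[0,1]$, and let $\mathcal S=\{1\}\times[0,s]$. Fix the conditional law of $(D,Z_1,Z_2)$ outside $\mathcal S$, and take two further laws $Q_\sigma$, indexed by $\sigma=\pm1$. A *splice* uses $Q_{1}$ on a subset of $\mathcal S$ with half its measure, and $Q_{-1}$ on the rest. The *average law* $\bar P$ uses $(Q_1+Q_{-1})/2$ throughout $\mathcal S$.

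**Lemma 1** (Splices mimic their average). For every statistic $\phi$ with values in $[0,1]$,
$$
\inf_{P\text{ a splice}}E_P(\phi)\le E_{\bar P}(\phi)\le\sup_{P\text{ a splice}}E_P(\phi).
$$

*Proof.* Divide $\mathcal S$ into $N$ equal intervals. In each, toss an independent fair coin to decide which half receives $Q_1$. Given the covariates, if no two observations fall in the same interval, averaging over the coins gives the same conditional law as $\bar P$. Two observations share an interval with probability at most $n^2/N$. Let $N\to\infty$. ∎

### A.2 A family of instrumental variable models

Let $\delta=10^{-3}$. Given $\eta\in(0,1]$, set $s=\eta^{2\lambda}$ and $t=\eta^{1-\lambda}/10$. Then $t\eta^\lambda=\eta/10$. A function that is bounded by $y$ and supported on $\mathcal S$ has norm at most $y\eta^\lambda$.

In the *reference law*, the instruments are independent Bernoulli$(1/3)$ variables, independent of $X$. The probability of treatment given $Z=(Z_1,Z_2)=z$ and $X=x$ is
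$$
\mu^\circ(z,x)=\tfrac12+c_1^\circ(x)(z_1-\tfrac13)+\tfrac1{10}(z_2-\tfrac13),
$$
where $c_1^\circ(x)=t$ for $x_2\le s$ and $c_1^\circ(x)=1/10$ otherwise. Call its regressions $\gamma_j^\circ$. Neither compliance score depends on $x_1$, so $\theta_1=\theta_2=1/2$.

Take $u,u',v$ in $[0,\delta]$ and $w$ in $[0,10\delta t]$. Under $Q_\sigma$, let the instruments be independent, with $\pi_1=1/3+\sigma u$ and $\pi_2=1/3+\sigma u'$. Write $q_\sigma(z)$ and $q_\sigma(z_1)$ for their joint and marginal probabilities. Let the probability of treatment be
$$
\mu_\sigma(z)=\mu^\circ(z)-\sigma v+\sigma w\frac{2z_1-1}{2q_\sigma(z)}.
$$
Averaging over one instrument at a time gives, on $\mathcal S$,
$$
\gamma_1(z_1)-\gamma_1^\circ(z_1)=\sigma\Big(\frac{u'}{10}-v\Big)+\sigma w\frac{2z_1-1}{q_\sigma(z_1)},\qquad
\gamma_2(z_2)-\gamma_2^\circ(z_2)=\sigma(tu-v),\tag{8}
$$
$$
c_1=t+\frac{\sigma w}{\pi_1(1-\pi_1)},\qquad c_2=\frac1{10}.\tag{9}
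$$
We record three properties.

*Validity.* Since $q_\sigma(z)\ge1/10$, the last term of $\mu_\sigma$ is at most $t/20$ in absolute value. Thus $\mu_\sigma$ lies in $(0,1)$ and increases in each instrument, and $c_1\ge t/2$. Every splice is generated by the monotone potential treatments $D^{(z)}=1\{V\le\mu(z,X)\}$, where $\mu$ is its treatment probability and $V$ is an independent uniform variable.

For finite $\beta$, the probability $\mathrm{pr}(c_1<y)$ is zero for $y\le t/2$. For $t/2<y\le1/10$, it is at most $s=(10t)^\beta\le(My)^\beta$. For larger $y$, the compliance condition is vacuous. For $\beta=\infty$, we have $c_1\ge1/20$. Hence Assumption 1 holds.

*Invisibility.* The parameter $w$ leaves the law of $Z$ unchanged and adds $\sigma w(2z_1-1)/2$ to $Q_\sigma(Z=z,D=1)$. Therefore the average law does not depend on $w$.

*Separation.* Suppose $c_1$ has average $t+\zeta$ on $\mathcal S$, where $|\zeta|\le t/2$, and equals $c_1^\circ$ elsewhere. Then $E\{c_1(f-1/2)\}=s\zeta/4$ and $E(c_1)\le1/4$. If $c_2$ is constant, it follows that
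$$
|\Delta|\ge s|\zeta|.\tag{10}
$$
The derivative of $1/\{p(1-p)\}$ is below $-1$ for $|p-1/3|\le\delta$. By (9) and (10), all splices share one value of $\Delta$, which is zero if $w=0$ and satisfies
$$
|\Delta|\ge suw.\tag{11}
$$

### A.3 Proof of Theorem 2

First suppose $B\ge n^{-1/2}$. By symmetry, assume $b_1e_1\ge b_2e_2$, so that $b_1e_1\ge R/4$. Set $\eta=\eta_1$ and use the reference nuisance functions as pilots. Let $u=\delta e_1/\eta^\lambda$. Breaking ties arbitrarily, choose
$$
(v,u')=\begin{cases}(tu,\,10tu)&\text{if }\eta=a_2,\\ (tu,\,0)&\text{if }\eta=b_1,\\ (0,\,0)&\text{if }\eta=b_2.\end{cases}
$$
In each case, the least accurate of the other three nuisance functions absorbs the change that $\pi_1$ causes in (4). Take $w=0$ for the null and $w=\delta b_1/\eta^\lambda$ for the alternative. The latter is at most $10\delta t$ because $b_1\le\eta$.

The error in $\pi_1$ is at most $\delta e_1\le a_1$. When $w=0$, (8) shows that only one other nuisance function is in error. Its radius is $\eta$, and its error is at most $\delta\eta$. The alternative adds at most $4w\eta^\lambda=4\delta b_1$ to the error in $\gamma_1$, and nothing to the others. Thus all splices belong to $\mathcal P(a,b)$.

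Null splices have $\Delta=0$. By (11), alternative splices have $|\Delta|\ge\delta^2b_1e_1\ge\delta^2R/4$. The two families have the same average law. By Lemma 1, the two worst case error probabilities sum to at least one.

Next suppose $B<n^{-1/2}$. Use the reference law with $c_1^\circ$ changed to $\{1+1(x_2>1/2)\}/10$, and let the pilots be exact. This law has $\Delta=0$. For the alternative, keep all conditional laws and give $X$ the density
$$
1+\xi(2x_1-1)\,\mathrm{sign}(x_2-1/2),\qquad \xi=n^{-1/2}/2,
$$
with respect to the uniform law. Then $\theta_2=1/2$ and $\Delta=\xi/6\ge R/24$. The chi-squared divergence between the two samples is $(1+\xi^2)^n-1\le1$, so their total variation distance is at most $1/2$. This proves the testing bound.

Finally, apply that bound to $\phi=1(|\hat\Delta|\ge c_*R/2)$. By Markov's inequality, each error probability is at most $2\sup_PE_P|\hat\Delta-\Delta|/(c_*R)$, which gives the estimation bound. ∎

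### A.4 Proof of Theorem 4

In each row, $P^*$ is the average law of a family of splices, and the pilots are the nuisance functions of $P^*$. We check that $P^*$ and the splices lie in the stated class. By Lemma 1, the interval then covers the splices' common value of $\Delta$ with $P^*$-probability at least $1-\epsilon$. It also covers $\Delta(P^*)$ with that probability. Its expected length is therefore at least $1-2\epsilon\ge1/2$ times the gap between these values.

*Rows (i) and (ii).* Take $u'=w=0$, so that the splices have $\Delta=0$. Under the average law, the instruments are independent Bernoulli$(1/3)$ variables, with probabilities $q$. On $\mathcal S$, the probability of treatment is
$$
\mu^\circ(z)-uv\frac{2z_1-1}{q(z_1)}.
$$
Thus $\gamma_2=\gamma_2^\circ$ and $c_1=t-9uv/2$ on $\mathcal S$. For both choices below, $c_1\ge t/2$. Hence $P^*$ satisfies Assumption 1, and (10) gives $|\Delta(P^*)|\ge suv$.

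For (i), assume $b_1=\bar b$, and take $\eta=b_1$, $u=\delta$ and $v=tu$. By (8), the splices have no error in $\gamma_2$. Their error in $\gamma_1$ is at most $(v+3uv)\eta^\lambda\le b_1$. The gap is at least $\delta^2b_1^{1+\lambda}/10$.

For (ii), assume $a_1\ge a_2$, and take $\eta=1$, $u=\delta a_1$ and $v=\delta$. The error in $\pi_1$ is at most $a_1$, and $\pi_2$ is exact. The gap is at least $\delta^2a_1$.

*Row (iii).* Assume $b_1=\bar b$, and let $P^*$ be the reference law with $\eta=1$. Both of its compliance scores equal $1/10$, and both balancing weights equal $\alpha(z)=9(z-1/3)/2$. With $w=\delta b_1$, now define
$$
Q_\sigma(Z=z)=q(z)[1+\sigma\delta\{\alpha(z_1)+\alpha(z_2)\}],
$$
$$
Q_\sigma(Z=z,D=1)=q(z)\Big[\mu^\circ(z)+\sigma\delta\Big\{\alpha(z_1)\gamma_1^\circ(z_1)+\alpha(z_2)\gamma_2^\circ(z_2)-\frac1{10}\Big\}\Big]+\sigma w\frac{2z_1-1}{2}.
$$
Every reference cell of $(Z,D)$ has probability above $1/30$ and changes by at most $14\delta$. So these are probability laws, and their average is the reference law.

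Under the reference law, $E\{\alpha(Z_j)\}=0$ and $E\{\alpha(Z_j)\gamma_j^\circ(Z_j)\}=1/10$. Summing over one instrument therefore gives
$$
\pi_1=\pi_2=\frac13+\sigma\delta,\qquad \gamma_2=\gamma_2^\circ,\qquad \gamma_1(z_1)=\gamma_1^\circ(z_1)+\sigma w\frac{2z_1-1}{Q_\sigma(Z_1=z_1)}.
$$
The error in $\gamma_1$ is at most $4w\le b_1$. Equation (9) holds with $u=\delta$, so the splices satisfy overlap and compliance. By (11), the gap is at least $\delta^2\bar b$. ∎
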